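# Variable-Length Feedback Codes with Termination: Sharp Penalties for Moderately Long Decoding Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Williamson and Wesel showed that a zero-error variable-length feedback code with termination (VLFT code) loses at most $O(I)$ nats if it is decoded only once every $I$ symbols. This paper finds the leading term of that loss when the expected latency $\ell$ and the period $I$ both grow, with $I=o(\sqrt\ell)$. On every nonsingular discrete memoryless channel, the logarithm of the largest code size is $\ell C+\frac12\log\ell-\kappa CI+o(I)$. Here $\kappa=\sqrt{V_{\min}}/(\sqrt{V_{\min}}+\sqrt{V_{\max}})$, and $V_{\min},V_{\max}$ are the extreme dispersions of the capacity-achieving inputs. The same coefficient holds for singular channels with $V_{\max}>0$ when $I/\log\ell\to\infty$. If $V_{\min}>0$, codes that use feedback only to stop have coefficient $1/2$. Channels with six inputs and three outputs realize every $\kappa\in[0,1/2]$. Under a regular, active constraint on expected cost, with feedback once per period and $\log^2\ell\le I\le\sqrt\ell$, the loss is sublinear and equals $(1+o(1))\sqrt{VI\log I}$, where $V$ is the dispersion at that cost.

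## I. Introduction

Feedback lets a transmission end as soon as the receiver has collected enough information. Polyanskiy, Poor and Verdú [1] showed that this removes the square-root backoff from capacity of fixed-length codes, provided that decoding is possible after every symbol. Chen, Williamson and Wesel [2], [3] allowed decoding only at the ends of packets of $I$ symbols and bounded the resulting loss by $O(I)$.

Later work treats periodic decoding under a deadline [4], a few optimized decoding times [5], and the logarithmic term when decoding is unrestricted [6]. The closest result is due to Yavas, Kostina and Effros [5]. For receiver-terminated stop-feedback codes with positive error probability and uniformly spaced decoding times, they obtain a loss of $CI/2$, with a converse for symmetric channels. Half a packet is the natural answer, since the information needed should arrive at a uniformly distributed position within the last packet.

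This paper asks whether an encoder that sees the channel outputs can make that position nonuniform. For zero-error VLFT codes with $1\ll I\ll\sqrt\ell$, it can do so whenever two capacity-achieving inputs have different dispersions, and we determine by how much. The converse covers all feedback encoders and needs no symmetry. We also show that under a regular cost constraint the linear loss disappears, even on the binary symmetric channel (BSC).

Switching between inputs of low and high dispersion is the timid/bold coding of Wagner, Shende and Altuğ [7], who used it, together with controlled diffusions, to improve fixed-length codes. Mahmood and Wagner [8] showed that variable cost gives feedback a further role at fixed length. Here these freedoms are used to align the transmission with the decoding times.

## II. Previous Work and Main Results

### A. Previous Work

We consider a discrete memoryless channel (DMC) $p(y|x)$ with finite alphabets $\mathcal X,\mathcal Y$, capacity $C>0$ and no unreachable outputs. Logarithms are natural. For an input law $P$, let $Q_P$ be the output law, $\mathcal I(P)$ the mutual information, and $Pf=\sum_xP(x)f(x)$. We write $\{x\}$ for the fractional part and $x^\pm=\max(\pm x,0)$.

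Let $Q$ be the capacity-achieving output law, which is positive, and let $i(x;y)=\log(p(y|x)/Q(y))$. Let $d(x)$ and $v(x)$ be the mean and variance of $i(x;Y)$ under $p(\cdot|x)$. Then $0\le d\le C$, and the capacity-achieving inputs form the convex set
$$\Pi=\{P:\ Q_P=Q,\ Pd=C\}.$$
The minimum and maximum of $Pv$ over $\Pi$ are $V_{\min}$ and $V_{\max}$.

Call the channel *nonsingular* if there are $P_\circ\in\Pi$, letters $x,x'$ in its support and an output $y_\circ$ with $0<p(y_\circ|x)<p(y_\circ|x')$. This implies $V_{\max}>0$. It holds whenever all transition probabilities are positive.

**Definition 1** ([1])**.** A zero-error $(\ell,M)$ VLFT code consists of:

1. common randomness $U$, independent of the message $W$, which is uniform on $\{1,\dots,M\}$;
2. encoders $X_n=f_n(U,W,Y^{n-1})$ and decoders $g_n(U,Y^n)$;
3. a stopping time $\tau$ of the filtration $\sigma(U,W,Y^n)$ with $\mathbb E\tau\le\ell$ and $g_\tau(U,Y^\tau)=W$ almost surely.

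The code has period $I$ if $\tau$ takes values in $\mathcal T=\{n_1,n_2,\dots\}$, where $n_j=n_1+(j-1)I$. The intervals $(n_j,n_{j+1}]$ are *packets*. Extra decoding times cannot hurt, so we assume $1\le n_1\le I$. As in [2], $M_t^*(\ell,\infty,I)$ is the largest $M$ for period $I$ and unlimited codeword length.

In a *fixed-to-variable (FV)* code, the encoder ignores $Y^{n-1}$ and $\tau$ is the first decoding time at which the decoder is right. The codes of [2] are of this kind. Let $M_{\rm FV}^*(\ell,I)$ be their largest size.

**Theorem 1** ([2, Sec. III-B], [1, Thm. 11])**.**
$$\ell C-O(I)\le\log M_t^*(\ell,\infty,I)\le\ell C+\log(\ell+1)+1 .$$

### B. Problem Statement and Main Results

We study two questions:

(i) What is the best coefficient of $I$ in Theorem 1, and do FV codes attain it?

(ii) Does the loss remain linear in $I$ when inputs have a cost?

Our constructions need feedback only at the decoding times.

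**Definition 2.** In a *packet-feedback* code, the first $n_1$ inputs depend only on $(U,W)$, and the inputs in $(n_j,n_{j+1}]$ depend only on $(U,W,Y^{n_j})$.

**Theorem 2.** Suppose $V_{\max}>0$, and put
$$\kappa=\frac{\sqrt{V_{\min}}}{\sqrt{V_{\min}}+\sqrt{V_{\max}}}.$$
Let $\alpha=1/2$ if the channel is nonsingular and $\alpha=0$ otherwise. If $\ell\to\infty$, $I\to\infty$ and $I=o(\sqrt\ell)$, then
$$\ell C+\alpha\log\ell-\kappa CI-o(I)\le\log M_t^*(\ell,\infty,I)\le\ell C+\tfrac12\log\ell-\kappa CI+o(I).\tag{1}$$
Packet-feedback codes attain the lower bound. If $V_{\min}>0$, then (1) also holds for $M^*_{\rm FV}(\ell,I)$ with $1/2$ in place of $\kappa$.

On a nonsingular channel the bounds match however slowly $I$ grows. On a singular channel they match when $I/\log\ell\to\infty$.

For question (ii), let $c\ge0$ be a cost function with $\min_xc(x)=0$, and require also that $\mathbb E\sum_{n\le\tau}c(X_n)\le\beta\ell$.

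**Definition 3.** The budget $\beta$ is *regular* if there is $\lambda>0$ such that:

1. $\mathcal I(P)-\lambda Pc$ has a unique maximizer $P_*$, and $P_*c=\beta$;
2. $c$ is not constant on the support of $P_*$;
3. $V=P_*v>0$, where $i,d,v$ are now defined with $Q=Q_{P_*}$.

In this case the capacity-cost function is $C(\beta)=\mathcal I(P_*)$.

**Theorem 3.** Let $\beta$ be regular, and let $M^*_{\rm pk}(\ell,I,\beta)$ be the largest size of a zero-error packet-feedback code with period $I$ that meets the latency and cost constraints. If $\ell\to\infty$ and $\log^2\ell\le I\le\sqrt\ell$, then
$$\log M^*_{\rm pk}(\ell,I,\beta)=\ell C(\beta)-(1+o(1))\sqrt{VI\log I}.$$

Section III-A gives two general coding bounds, and Section III-B solves the underlying control problem. Sections III-C and III-D prove Theorem 2, and Section III-E proves Theorem 3. Section IV gives examples and Section V concludes.

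## III. The Penalty of Periodic Decoding

Below, $K$ is a constant that may change from line to line, and $B$ is a constant bounding the one-symbol increments under discussion. Constants may depend on the channel and on fixed auxiliary parameters, but not on $\ell$, $I$, $n_1$ or the code. For the analysis, the encoder keeps running after $\tau$.

If $Z$ is a martingale with $Z_0=0$ and increments bounded by $B$, then for integrable stopping times $\nu,\nu'$,
$$\mathbb EZ_\nu=0,\qquad \mathbb E(Z_\nu-Z_{\nu'})^2\le B^2\,\mathbb E|\nu-\nu'|.\tag{2}$$
By Azuma's inequality, an increment of $Z$ over $b$ steps has conditional $k$th absolute moment $O(b^{k/2})$ for fixed $k$.

### A. Two Coding Bounds

This subsection relates code size to the information density at stopping. Both lemmas are proved in the appendix.

A *strategy* (a controller in [7]) chooses the law $P_k$ of the $k$th input from the earlier inputs and outputs. The laws lie in a fixed compact set on which $Q_P>0$ and $\mathcal I(P)>0$. The *score* is
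$$S_n=\sum_{k\le n}\log\frac{p(Y_k|X_k)}{Q_{P_k}(Y_k)}.$$

In the associated random code, $U$ gives each message independent randomness. Each message runs the strategy on its own inputs and the common channel outputs, and the inputs of the true message are sent. A message whose score has become $-\infty$ uses the strategy's initial law from then on. The decoder picks the largest score, and $\tau$ is the first decoding time at which it is right. The symbols $X^n,S_n$ refer to the true message.

**Lemma 1.** Let $\nu\in\mathcal T$ be a finite stopping time of $(X^n,Y^n)$ with $S_\nu\ge\gamma$. Then
$$\mathbb E(\tau-\nu)^+\le KI\sqrt{\phi Me^{-\gamma}}\tag{3}$$
with $\phi=1$. The following variants also hold.

(a) Suppose the channel is nonsingular, $\gamma\ge\ell C/2$, all $P_k\in\Pi$, and along every history $P_k\ne P_\circ$ at most $m$ times, where $m\ge1$. Then (3) holds with $\phi=m/\sqrt\ell$.

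(b) Suppose one packet in a fixed position, ending no later than $\nu$, is drawn uniformly from the type class of its law instead of i.i.d. Then (3) holds with $\phi=(I+1)^{|\mathcal X|}$.

Part (a) adapts the anticoncentration argument behind the $\frac12\log n$ term of fixed-length coding [9]. The next lemma is a stopped form of the usual change-of-measure converse, for which see also [9].

**Lemma 2.** Let $q(n)>0$ with $\sum_{n\ge1}q(n)\le1$. Let $F\ge0$ be a function of output words with $\sum_{y^n}Q^n(y^n)e^{F(y^n)}\le\Lambda$ for every $n$. For any zero-error VLFT code, the variable
$$\Xi=\sum_{k\le\tau}i(X_k;Y_k)-\log(M/\Lambda)-\log q(\tau)-F(Y^\tau)$$
satisfies $\mathbb E\,\Xi^-\le1$.

### B. The Overshoot under Variance Control

This subsection finds the least expected overshoot of a walk that is observed periodically and whose variance can be controlled. Fix $0<\sigma_-\le\sigma_+$ and put
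$$a=\frac{\sigma_-}{\sigma_-+\sigma_+},\qquad \sigma(x)=\begin{cases}\sigma_-,&\{x\}<a,\\ \sigma_+,&\{x\}\ge a.\end{cases}$$

**Lemma 3.** There is a function $u:(0,\infty)\times\mathbb R\to[0,1]$, of period $1$ in $x$, with the following properties.

(a) $u_t=\frac12\sigma^2(x)u_{xx}$. Moreover $u_{xx}\ge0$ where $\{x\}<a$, and $u_{xx}\le0$ elsewhere.

(b) For each $\delta>0$, the functions $u,u_t,u_x,u_{xx}$ are bounded and Lipschitz on $t\ge\delta$.

(c) As $t\to0$, $u(t,x)\to x$ uniformly on compact subsets of $(0,1)$. As $t\to\infty$, $u(t,x)\to a$ uniformly.

Up to sign, $u$ solves a $G$-heat equation. Song [10] built periodic solutions of that equation by joining two rescaled cosines. We use the same device on a smoothed sawtooth.

*Proof.* Let $\Sigma=\sigma_-+\sigma_+$ and $\varrho=e^{-\pi^2\Sigma^2t/2}$, and define
$$g(t,z)=\sum_{k\ge1}\frac{2}{\pi k}\varrho^{k^2}\sin\pi kz .$$
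This is the $2$-periodic sawtooth equal to $1-z$ on $(0,2)$, convolved with a Gaussian of variance $\Sigma^2t$. Thus $|g|\le1$ and $g_t=\frac12\Sigma^2g_{zz}$. Both $g$ and $g_{zz}$ are odd in $z$ and vanish at integers. Jacobi's triple product gives
$$1+g_z=\prod_{k\ge1}(1-\varrho^{2k})(1+2\varrho^{2k-1}\cos\pi z+\varrho^{4k-2}),$$
which decreases on $[0,1]$. So $g$ is concave and nonnegative there.

Set
$$u(t,x)=\begin{cases}a-a\,g(t,x/a),&0\le x\le a,\\ a-(1-a)\,g(t,x/(1-a)),&a-1\le x\le0,\end{cases}$$
and extend periodically. Then $0\le u\le1$. At each junction the two pieces have the same value $a$, the same first derivative $-g_z$, and second derivative zero. This gives (b).

Part (a) follows from the concavity of $g$, its oddness, and the identities $a\Sigma=\sigma_-$ and $(1-a)\Sigma=\sigma_+$. Substituting the sawtooth for $g$ gives $\{x\}$, and $g\to0$ uniformly as $t\to\infty$. This proves (c). ∎

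Fix $\eta\in(0,1/10)$. Choose $\delta,T>0$ such that
$$|u(\delta,x)-x|\le\eta\ \text{ on }[\eta,1-\eta],\qquad |u(t,x)-a|\le\eta\ \text{ for }t\ge T/2.\tag{4}$$

Let $I\to\infty$, put $L=CI$, and let $\gamma/I^2\to\infty$. Let $b=o(I^2)$ be a positive multiple of $I$, and put $J=\lceil TL^2/b\rceil$ and $m=Jb$. Let $A_n=nC+Z_n$, where $Z$ is a martingale as in (2) for a filtration $\mathcal F_n$. Define
$$\rho=\min\{n\in\mathcal T:A_n\ge\gamma-Cm\},\qquad\rho_j=\rho+jb,$$
$$x_j=\frac{A_{\rho_j}-\gamma}{L},\qquad V_j=\frac1b\,\mathbb E\big[(Z_{\rho_{j+1}}-Z_{\rho_j})^2\,\big|\,\mathcal F_{\rho_j}\big].$$
The time $\rho$ is integrable because $A$ has positive drift and bounded increments. If there were no noise after $\rho_j$, the walk would overshoot $\gamma$ at a decoding time by $L\{x_j\}$.

**Lemma 4.** Let $\nu\in\mathcal T$ be an integrable stopping time, put $D=A_\nu-\gamma$, and suppose $\mathbb E|D|=O(I)$. Then
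$$\Gamma:=\mathbb E|\nu-\rho-m|=O(I).\tag{5}$$
Moreover, with $j$ ranging over $0,\dots,J-1$:

(i) If $V_j=\sigma^2(x_j-2\eta)$, $D\ge0$ and $\mathbb E(D-L)^+=o(I)$, then $\mathbb ED\le(a+4\eta+o(1))L$.

(ii) If $\mathbb ED^-=o(I)$ and $\max_j\mathbb E\,\mathrm{dist}(V_j,[\sigma_-^2,\sigma_+^2])\to0$, then $\mathbb ED\ge(a-3\eta-o(1))L$.

(iii) If $\sigma_-=\sigma_+$, $\mathbb ED^-=o(I)$, all $V_j$ are $\mathcal F_\rho$-measurable and $\max_j\mathbb E(\sigma_-^2-V_j)^+\to0$, then $\mathbb ED\ge(\frac12-3\eta-o(1))L$.

*Proof.* For large $I$ we have $\rho>n_1$, so $0\le A_\rho-\gamma+Cm\le(C+B)I$. Apply (2) to the identity
$$C(\nu-\rho-m)=D-(A_\rho-\gamma+Cm)-(Z_\nu-Z_{\rho+m})-(Z_{\rho+m}-Z_\rho).$$
This gives $C\Gamma\le O(I)+B\sqrt\Gamma+B\sqrt m$. Since $m=O(I^2)$, (5) follows.

Both $\nu$ and $\rho+m$ lie in $\mathcal T$, so
$$D/L-x_J\equiv(Z_\nu-Z_{\rho+m})/L\pmod1 .$$
By (2) and (5), the right side has mean absolute value $O(I^{-1/2})$. Hence, for any fixed shift $s$,
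$$\mathbb Eu(\delta,D/L+s)=\mathbb Eu(\delta,x_J+s)+o(1).$$

Let $h_j\in[0,Kb/L^2]$ be $\mathcal F_\rho$-measurable, and put $t_j=\delta+h_j+\dots+h_{J-1}$, so that $t_J=\delta$. Modulo $1$, the step $x_{j+1}-x_j$ equals $\xi_j=(Z_{\rho_{j+1}}-Z_{\rho_j})/L$. By Lemma 3(b),
$$u(t_{j+1},x_{j+1}+s)=u-h_ju_t+\xi_ju_x+\tfrac12\xi_j^2u_{xx}+O(h_j^2+h_j|\xi_j|+|\xi_j|^3),$$
where the functions on the right are evaluated at $(t_j,x_j+s)$. The expected remainders sum to $O(J(b/L^2)^{3/2})=o(1)$. Taking expectations and using Lemma 3(a),
$$\mathbb Eu(\delta,D/L+s)=\mathbb Eu(t_0,x_0+s)+\frac12\sum_j\mathbb E\Big[u_{xx}\Big(\frac{bV_j}{L^2}-h_j\sigma^2(x_j+s)\Big)\Big]+o(1).\tag{6}$$

We also have the two inequalities
$$x\le u(\delta,x-2\eta)+3\eta+(1+1/\eta)(x-1)^+\qquad(x\ge0),\tag{7}$$
$$x\ge u(\delta,x+\eta)-2\eta-Kx^-\qquad(x\in\mathbb R).\tag{8}$$
For (7), use (4) on $[3\eta,1+\eta]$ and $u\ge0$ elsewhere. For (8), use (4) on $[0,1-2\eta]$, the bound $u\le1$ to the right of that interval, and the Lipschitz bound to the left.

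For (i), take $s=-2\eta$ and $h_j=b/L^2$. The sum in (6) vanishes and $t_0\ge T$. Now apply (4) and (7).

For (ii), take $s=\eta$ and the same $h_j$. The signs in Lemma 3(a) give
$$u_{xx}\,\big(V_j-\sigma^2(x_j+s)\big)\ge-K\,\mathrm{dist}(V_j,[\sigma_-^2,\sigma_+^2]).$$
The sum in (6) is therefore at least $-o(1)$. Now apply (4) and (8).

For (iii), take $s=\eta$ and $h_j=bV_j/(\sigma_-L)^2$. The sum vanishes, and Markov's inequality gives $\mathbb P[t_0<T/2]\to0$. Apply (4) and (8) with $a=1/2$. ∎

### C. Achievability with Feedback Once per Packet

This subsection proves the lower bounds of Theorem 2. Near the end of the transmission, the encoder is timid when the predicted overshoot is small and bold otherwise.

*Proof.* Take $P_\pm\in\Pi$ with $0<P_-v\le P_+v$. Use the notation of Section III-B with
$$\sigma_\pm^2=P_\pm v,\qquad b=I,\qquad\gamma=\ell C-(a+5\eta)L,\qquad A_n=S_n,\qquad\mathcal F_n=\sigma(X^n,Y^n).$$
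If the channel is singular, let $P_\circ$ be any member of $\Pi$.

The strategy uses $P_\circ$ except in the $J$ packets following $\rho$. In the packet starting at $\rho_j$ it uses $P_-$ if $\{x_j-2\eta\}<a$, and $P_+$ otherwise. This defines a packet-feedback code. Since $d=C$ on the support of every law in $\Pi$, the process $Z_n=S_n-nC$ is a martingale and $V_j=\sigma^2(x_j-2\eta)$.

Let $\nu$ be the first decoding time with $S_\nu\ge\gamma$. For large $I$ we have $\nu>\rho$ and $0\le D\le BI$. Since $S_{\nu-I}<\gamma$, we also have $(D-L)^+\le|Z_\nu-Z_{\nu-I}|$.

By (2), the expected number of packets between $\rho$ and $\nu$ is $O(m/I)=O(I)$. The increment of $Z$ over each has conditional fourth moment $O(I^2)$. Summing over these packets gives $\mathbb E(Z_\nu-Z_{\nu-I})^4=O(I^3)$, and so $\mathbb E(D-L)^+=O(I^{3/4})$. Lemma 4(i) now yields
$$C\,\mathbb E\nu=\gamma+\mathbb ED\le\ell C-(\eta-o(1))L .$$

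Take $M=\lfloor e^\gamma\ell^\alpha I^{-4}\rfloor$. Lemma 1, with variant (a) in the nonsingular case, gives $\mathbb E(\tau-\nu)^+=O(1)$. Hence $\mathbb E\tau\le\ell-1$ for large $I$, while
$$\log M=\ell C+\alpha\log\ell-(a+5\eta)CI-O(\log I).$$

The constant $\eta$ is arbitrary. If $V_{\min}>0$, choose $P_\pm$ so that $a=\kappa$. If $V_{\min}=0$, convexity of $\Pi$ lets $a$ be arbitrarily small. For the FV statement take $P_-=P_+=P_\circ$, which gives an FV code with $a=1/2$. ∎

Finite codewords suffice for this construction. Let $n_1=I$, and let $N\ge\ell+K\sqrt{\ell\log\ell}$ be a multiple of $I$, with $K$ large. Azuma's inequality and (15) below give $\mathbb P[\tau>N]\le1/\ell$. Some value of $U$ therefore satisfies
$$\mathbb E[\tau\wedge N\mid U]+\ell\,\mathbb P[\tau>N\mid U]\le\ell .$$
Restarting that code every $N$ symbols, as in [2], keeps its expected latency at most $\ell$.

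### D. The Converse for Arbitrary Feedback

This subsection proves the upper bounds of Theorem 2. Single letters may have variances outside $[V_{\min},V_{\max}]$. An encoder might use such letters at chosen moments while keeping its overall composition capacity-achieving. We exclude this by testing the output type on every interval near the end of the transmission.

*Proof.* Assume first that $V_{\min}>0$. Use Section III-B with $\sigma_-^2=V_{\min}$ and $b=I\lceil\sqrt I\rceil$. Take $\sigma_+^2=V_{\max}$ for general codes and $\sigma_+=\sigma_-$ for FV codes. In both cases $a$ is the claimed coefficient.

If the bound fails, then for some small $\eta$ there is a subsequence of codes with
$$\log M\ge\ell C+\tfrac12\log\ell-(a-4\eta)L .$$
Discard the messages with the largest expected latencies until equality holds up to $o(1)$.

*Step 1: the terminal information density.* Let $\mathcal F_n=\sigma(U,W,Y^n)$ and
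$$Z_n=\sum_{k\le n}\big(i(X_k;Y_k)-d(X_k)\big),\qquad G=\sum_{k\le\tau}\big(C-d(X_k)\big)\ge0 .$$
Let $F(y^n)$ be the maximum of $|\mathcal B|\,\mathrm{KL}(\hat Q_{\mathcal B}\|Q)$ over intervals $\mathcal B$ within the last $2m$ positions of $y^n$. Here $\hat Q_{\mathcal B}$ is the output type on $\mathcal B$, and KL is relative entropy.

Under $Q^n$, a type $\hat Q$ occurs on $\mathcal B$ with probability at most $e^{-|\mathcal B|\mathrm{KL}(\hat Q\|Q)}$. Counting types and intervals shows that Lemma 2 applies with $\Lambda=(2m+1)^{|\mathcal Y|+2}$. Take
$$q(n)=\frac{e^{-|n-\ell|/\sqrt\ell}}{4\sqrt\ell},\qquad\gamma=\log\frac{M}{4\sqrt\ell\,\Lambda},\qquad D=C\tau+Z_\tau-\gamma .$$
Writing $F$ for $F(Y^\tau)$, we obtain
$$D=\Xi+G+F-|\tau-\ell|/\sqrt\ell,\tag{9}$$
$$\mathbb ED\le\ell C-\gamma=(a-4\eta)L+O(\log I).\tag{10}$$

Put $\omega=\mathbb E|\tau-\ell|/\sqrt\ell$. By (9), $\mathbb ED^-\le1+\omega$, and so $\mathbb E|D|\le O(I)+2\omega$. From $C(\tau-\ell)=D-Z_\tau-(\ell C-\gamma)$ and (2),
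$$C\sqrt\ell\,\omega\le2\omega+B\sqrt\ell+O(I).$$
Thus $\omega=O(1)$. Returning to (9) and (10),
$$\mathbb ED^-=O(1),\qquad\mathbb E|D|+\mathbb EG+\mathbb EF=O(I).\tag{11}$$
Since $I=o(\sqrt\ell)$, we have $\gamma/I^2\to\infty$. Hence (5) holds with $\nu=\tau$.

*Step 2: the available variances.* Let $\bar P_j$ be the conditional mean, given $\mathcal F_{\rho_j}$, of the input type on $\mathcal B_j=(\rho_j,\rho_{j+1}]$. Then $V_j=\bar P_jv$, and $Q_{\bar P_j}$ is the conditional mean of $\hat Q_{\mathcal B_j}$.

At most $(\rho+m-\tau)^+$ positions of $\mathcal B_j$ lie after $\tau$. If $\tau\le\rho+2m$, the remaining positions, if any, form one of the intervals in the definition of $F$. Pinsker's inequality gives
$$b\,\|\hat Q_{\mathcal B_j}-Q\|_1\le\sqrt{2bF}+2(\rho+m-\tau)^++2b\,\mathbf 1\{\tau>\rho+2m\}.$$
Consequently,
$$\mathbb E\|Q_{\bar P_j}-Q\|_1\le\sqrt{\frac{2\,\mathbb EF}{b}}+\frac{2\Gamma}b+\frac{2\Gamma}m,\qquad\mathbb E[C-\bar P_jd]\le\frac{\mathbb EG+C\Gamma}{b}.$$
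By (5) and (11), both bounds tend to zero uniformly in $j$.

The function $\psi(P)=\|Q_P-Q\|_1+C-Pd$ is continuous and nonnegative, and it vanishes exactly on $\Pi$. By compactness, for each $\epsilon>0$ there is $K_\epsilon$ with
$$\mathrm{dist}(Pv,[V_{\min},V_{\max}])\le\epsilon+K_\epsilon\psi(P)\quad\text{for all }P.$$
It follows that $\max_j\mathbb E\,\mathrm{dist}(V_j,[V_{\min},V_{\max}])\to0$.

*Step 3: the overshoot.* For general codes, Lemma 4(ii) applies. For FV codes, the inputs are functions of $(U,W)$, so every $V_j$ is $\mathcal F_\rho$-measurable and Lemma 4(iii) applies. Either way $\mathbb ED\ge(a-3\eta-o(1))L$, which contradicts (10).

If $V_{\min}=0$, derive (9)–(11) with $a=0$, $F=0$ and $\Lambda=1$. Then (10) already contradicts $\mathbb ED^-=O(1)$. ∎

### E. Periodic Decoding under a Cost Constraint

This subsection proves Theorem 3. With a cost constraint, the encoder can change the drift of the information density by $\theta$ while losing only $O(\theta^2)$ per symbol. It can therefore correct the noise of every packet except the last.

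Write $C$ for $C(\beta)$, and put $w=\sqrt{VI\log I}$ and $\mu=C-\lambda\beta$. Then $\mu$ is the maximum of $\mathcal I(P)-\lambda Pc$. A point mass on a zero-cost letter gives the value $0$ and differs from $P_*$, so $\mu>0$. The Kuhn–Tucker conditions give $Q>0$ and $d\le\mu+\lambda c$, with equality on the support of $P_*$. For every $P$,
$$\mu+\lambda Pc-\mathcal I(P)=P(\mu+\lambda c-d)+\mathrm{KL}(Q_P\|Q).\tag{12}$$

*Proof of achievability.* Move mass between two support letters of $P_*$ with different costs. This changes $\mathcal I$ at a nonzero rate, because their values of $d$ differ. We obtain a smooth family $P^\theta$, $|\theta|\le\bar\theta$, with $P^0=P_*$ and
$$\mathcal I(P^\theta)=C+\theta,\qquad\mu+\lambda P^\theta c\le\mathcal I(P^\theta)+K\theta^2.\tag{13}$$
The inequality follows from (12).

Fix a target time $n_*\in\mathcal T$ and a target score $s_*$, with $|n_*-\ell|\le2I$ and $|s_*-\ell C|\le I$. Let $j_0=(n_*-n_1)/I$. For $j=j_0,\dots,1$, at time $n_*-jI$ the strategy computes
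$$\theta_j=\frac{s_*-S_{n_*-jI}}{jI}-C$$
and draws the next packet i.i.d. from $P^{\theta_j}$. For $j=1$ it instead rounds $P^{\theta_1}$ to a type with the same support and draws uniformly from the type class. If some $|\theta_j|>\bar\theta$, it *aborts* and uses $P_*$ from then on. It also uses $P_*$ up to $n_1$ and after $n_*$.

Let $\Delta_j$ be the centered score increment of the packet chosen at step $j$. Until an abort,
$$\theta_{j-1}=\theta_j-\frac{\Delta_j}{(j-1)I}\quad(j\ge2),\qquad\theta_{j_0}=O(I/\ell).$$
Freeze this martingale at an abort. The squares of the bounds on its one-symbol increments down to step $j$ sum to $O(1/(jI))$. Azuma's maximal inequality and $I\ge\log^2\ell$ show that an abort has probability $O(\ell^{-2})$. Also
$$\mathbb E\theta_j^2=O\Big(\frac{I^2}{\ell^2}+\frac1{jI}\Big),\qquad\sum_jI\,\mathbb E\theta_j^2=O(\log\ell)=O(\sqrt I).\tag{14}$$

Suppose there is no abort, and condition on the past and on the inputs of the last packet. Then $S_{n_*}-s_*$ is a sum of $I$ independent bounded terms, with mean $O(1)$ and variance $I(V+O(|\theta_1|+1/I))$. By (14), $\mathbb P[|\theta_1|>I^{-1/4}]=O(I^{-1/2})$. With $\gamma=s_*-w$, these facts and the Berry–Esseen theorem give
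$$\mathbb ES_{n_*}=s_*+O(1),\qquad\mathbb P[S_{n_*}<\gamma]=O(I^{-1/2}).$$

Let $\nu$ be the first decoding time from $n_*$ on with $S_\nu\ge\gamma$. The gain $S_\nu-S_{n_*}$ is zero unless $S_{n_*}<\gamma$. It is $O(I)$ without an abort and $O(\ell)$ always. So (2) gives $\mathbb E(\nu-n_*)=O(\sqrt I)$. Take $M=\lfloor e^\gamma(I+1)^{-|\mathcal X|-2}\rfloor$. By Lemma 1(b), $\mathbb E(\tau-n_*)^+=O(\sqrt I)$.

Summing (13) over packets and using (14),
$$\mathbb E\sum_{k\le n_*}\big(\mu+\lambda c(X_k)\big)\le\mathbb ES_{n_*}+O(\sqrt I).$$
Hence there is a constant $K_1$, independent of $n_*$ and $s_*$, such that
$$\mathbb E\tau\le n_*+K_1\sqrt I,\qquad\lambda\,\mathbb E\sum_{k\le\tau}c(X_k)\le s_*-\mu n_*+K_1\sqrt I .$$

Set $s_*=\ell C-(1+\mu)K_1\sqrt I$. Let $U$ choose $n_*$ between two adjacent decoding times so that its mean is $\ell-K_1\sqrt I$. Both constraints then hold, and $\log M=\ell C-w-O(\sqrt I)$. ∎

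*Proof of the converse.* Suppose that $\log M\ge\ell C-(1-4\eta)w$ along a subsequence, for some $\eta\in(0,1/10)$. Define $\mathcal F_n$ and $Z_n$ as in Section III-D, and put
$$A_n=Z_n+\sum_{k\le n}\big(\mu+\lambda c(X_k)\big),\qquad G=\sum_{k\le\tau}(\mu+\lambda c-d)(X_k)\ge0 .$$
Let $F=I\cdot\mathrm{KL}(\hat Q\|Q)$, where $\hat Q$ is the type of the last $I$ outputs, and let $F=0$ on shorter words. Apply Lemma 2 with $\Lambda=(I+1)^{|\mathcal Y|}$ and $q(n)=e^{-n/\ell}/\ell$.

With $\gamma=\log(M/(\ell\Lambda))$ and $D=A_\tau-\gamma$, we have $D=\Xi+G+F-\tau/\ell$. The two constraints give $\mathbb EA_\tau\le\ell C$. Since $\log\ell=o(w)$,
$$\mathbb ED\le(1-4\eta+o(1))w,\qquad\mathbb ED^-\le2,\qquad\mathbb E|D|+\mathbb EG+\mathbb EF=O(w).$$

*Step 1: the last packet is predictable.* The inputs in $(n_j,n_{j+1}]$ are $\mathcal F_{n_j}$-measurable. We may therefore write
$$A_{n_{j+1}}-\gamma=r_j+\Delta_j,\qquad\Delta_j=Z_{n_{j+1}}-Z_{n_j},$$
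where $r_j$ is $\mathcal F_{n_j}$-measurable. Let $h$ be the first $j\ge1$ with $r_j\ge-\mu I/4$. It is finite because $A_n\to\infty$.

By the Markov and Azuma inequalities, with probability $1-O(1/\ell)$ we have $\tau\le\ell^2$ and $|\Delta_j|\le\mu I/8$ for all $j\le\ell^2$. On this event, $\tau\le n_h$ forces $D\le-\mu I/8$. Also, each packet raises $A$ by at least $7\mu I/8$, so $\tau\ge n_{h+2}$ forces $D\ge\mu I/2$. Since $\mathbb E|D|=O(w)$,
$$\mathbb P[\tau\ne n_{h+1}]=O(w/I).$$

*Step 2: its variance is about $VI$.* Let $\hat P$ be the input type of packet $h$. When $\tau=n_{h+1}$, we have $\hat P(\mu+\lambda c-d)\le G/I$, and the output type of this packet has divergence $F/I$ from $Q$. Both ratios tend to zero in probability. By Chebyshev's inequality conditional on $\mathcal F_{n_h}$, so does the distance between that output type and $Q_{\hat P}$. Identity (12) and the uniqueness of $P_*$ give $\hat P\to P_*$, and hence $\hat Pv\to V$, in probability.

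*Step 3: it needs a margin of about $w$.* Consider the $\mathcal F_{n_h}$-measurable event
$$\mathcal H=\{\hat Pv\ge(1-\eta)^2V,\ r_h\le(1-2\eta)w\}.$$
Let $\Phi$ be the standard normal distribution function. On $\mathcal H$, for large $I$, the Berry–Esseen theorem gives
$$\mathbb P\big[r_h+\Delta_h\le-\sqrt I\,\big|\,\mathcal F_{n_h}\big]\ge\Phi\big(-(1-\eta)\sqrt{\log I}\big)-O(I^{-1/2})\ge I^{-(1-\eta)/2}.$$
On the other hand,
$$\mathbb P[r_h+\Delta_h\le-\sqrt I]\le\mathbb P[\tau\ne n_{h+1}]+\frac{\mathbb ED^-}{\sqrt I}=O\Big(\sqrt{\frac{\log I}{I}}\Big).$$
Therefore $\mathbb P[\mathcal H]\to0$.

Since $\mathbb E\Delta_h^2=O(I)=o(w^2)$, the three steps together give $\mathbb P[D\ge(1-3\eta)w]\to1$. With $\mathbb ED^-\le2$, this contradicts the upper bound on $\mathbb ED$. ∎

## IV. Numerical Results

We first construct channels on which $\kappa$ takes every value in $[0,1/2]$. Let $s_0\approx0.1135$ be the number in $(0,1/3)$ for which $(1-2s_0,s_0,s_0)$ has entropy $\log2$.

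For $0\le s\le s_0$, the entropy of $(1-r-s,r,s)$ increases strictly in $r\in[s,(1-s)/2]$. It is at most $\log2$ at the left end and at least $\log2$ at the right end. So exactly one such law $\pi_s$ has entropy $\log 2$, and it depends continuously on $s$.

Take inputs $(e,x)\in\{-,+\}\times\mathbb Z_3$. The output is $x$ plus noise modulo $3$, where the noise has law $\pi_s$ if $e=-$ and law $\pi_{s_0}$ if $e=+$. Then $C=\log(3/2)$, and the uniform law on either group of three inputs achieves capacity. The group $e=+$ shows that the channel is nonsingular.

The extreme dispersions are the variances of the log-probability under the two noise laws. One is about $0.646$, and the other moves continuously from that value to $0$. Hence $\kappa$ covers $[0,1/2]$.

| $\pi_s$ (rounded) | $V_{\min}$ | $\kappa$ |
|---|---|---|
| $(0.773,\ 0.114,\ 0.114)$ | $0.646$ | $0.50$ |
| $(0.650,\ 0.340,\ 0.010)$ | $0.248$ | $0.38$ |
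| $(0.559,\ 0.440,\ 0.001)$ | $0.053$ | $0.22$ |
| $(0.5,\ 0.5,\ 0)$ | $0$ | $0$ |

For $s>0$, all transition probabilities are positive and the FV coefficient is $1/2$. The ratio of the FV coefficient to the optimal one is thus unbounded, even with the alphabets and the capacity fixed.

The BSC has $\kappa=1/2$, so no feedback encoder improves on half a packet. In bits, within the range of Theorem 2,
$$\log_2M_t^*=\ell C+\tfrac12\log_2\ell-\tfrac12CI+o(I).$$
For the crossover probability $0.0789$ used in [2], $C\approx0.602$ bit. The optimal throughput passes from above capacity to below it at $I\sim(\log_2\ell)/C\approx1.66\log_2\ell$. The period $\lceil\log_2\log_2M\rceil$ suggested in [2] lies asymptotically below this threshold.

Finally, give a BSC with crossover probability in $(0,1/2)$ the cost $c(x)=x$. Mutual information is strictly concave and increasing in $P(1)\in(0,1/2)$, and $v>0$. So every $\beta\in(0,1/2)$ is regular, and Theorem 3 gives a sublinear loss.

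## V. Conclusion

For zero-error VLFT codes on nonsingular DMCs with $1\ll I\ll\sqrt\ell$, the $O(I)$ penalty of [2] can be reduced to $\kappa CI+o(I)$ and no further. When $V_{\min}>0$, FV codes attain this coefficient exactly when $V_{\min}=V_{\max}$. Under a regular cost constraint, with packet feedback and $\log^2\ell\le I\le\sqrt\ell$, the penalty is $\sqrt{VI\log I}$ to leading order. These results are asymptotic. They do not determine the penalty for fixed $I$, or the unconstrained penalty for periods of order $\sqrt\ell$ and larger.

## VI. Appendix

*Proof of Lemma 1.* Condition on $(X^n,Y^n)$. The randomness of a wrong message is independent of this pair. Its inputs therefore have law $\prod_kP_k(\bar x_k)$, where $P_k$ is computed from $(\bar x^{k-1},Y^{k-1})$. Let $\bar S_n$ be its score. The product
$$\tilde{\mathbb P}(\bar x^n)=\prod_{k\le n}\frac{P_k(\bar x_k)\,p(Y_k|\bar x_k)}{Q_{P_k}(Y_k)}$$
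is a probability law, because each factor sums to one over $\bar x_k$. Hence
$$\mathbb P[\bar S_n\ge s\mid X^n,Y^n]=\tilde{\mathbb E}\big[e^{-\bar S_n}\mathbf 1\{\bar S_n\ge s\}\big]\le\varepsilon e^{-s}\tag{15}$$
with $\varepsilon=1$. By the union bound and $\min(1,z)\le\sqrt z$, the decoder is wrong at time $n$ with conditional probability at most $\sqrt{M\varepsilon}\,e^{-S_n/2}$.

The quantity $(\tau-\nu)^+$ is at most $I$ times the number of decoding times $n\ge\nu$ at which the decoder is wrong. Each symbol after $\nu$ multiplies the conditional mean of $e^{-S_n/2}$ by at most
$$r=\max_P\sum_{x,y}P(x)\sqrt{p(y|x)Q_P(y)},$$
where the maximum is over the compact set of permitted laws. We have $r<1$ because $\mathcal I(P)>0$ on that set. Therefore
$$\mathbb E(\tau-\nu)^+\le\frac{I}{1-r}\sqrt{Me^{-\gamma}}\;\mathbb E\sqrt\varepsilon .\tag{16}$$
This proves (3). The same argument works for any $\varepsilon$ determined by $(X^\nu,Y^\nu)$ for which the bound in (15) holds when $n\ge\nu$.

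For (b), the uniform law on the type class of $P$ is at most $(I+1)^{|\mathcal X|}$ times the i.i.d. law. So the bound in (15) holds with $\varepsilon=(I+1)^{|\mathcal X|}$.

For (a), note that $\nu\ge n'=\lceil\gamma/B\rceil$. Let $N_\circ$ count the occurrences of $y_\circ$ in $Y^{n'}$, and fix $n\ge n'$. Draw independent letters $X_k^\circ$ with laws $P_\circ(x)p(Y_k|x)/Q(Y_k)$. Generate $\tilde{\mathbb P}$ sequentially, using $X_k^\circ$ whenever $P_k=P_\circ$ and fresh randomness otherwise. Then
$$\Big|\bar S_n-\sum_{k\le n}i(X_k^\circ;Y_k)\Big|\le2Bm .$$

The sum has independent terms. By nonsingularity, at least $N_\circ$ of them share a fixed nondegenerate law. The Berry–Esseen theorem, applied to those terms, shows that $\bar S_n$ lies in any given unit interval with $\tilde{\mathbb P}$-probability at most $Km/\sqrt{1+N_\circ}$. Summing over the intervals $[s+k,s+k+1)$, $k\ge0$, gives (15) with $\varepsilon=Km/\sqrt{1+N_\circ}$.

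All $P_k$ lie in $\Pi$, so the outputs are i.i.d. with law $Q$ and $N_\circ$ is binomial. Thus
$$\mathbb E(1+N_\circ)^{-1}\le\frac1{n'Q(y_\circ)}=O(1/\ell).$$
Jensen's inequality gives $\mathbb E\sqrt\varepsilon\le K(m/\sqrt\ell)^{1/2}$, and (16) completes the proof. ∎

*Proof of Lemma 2.* Condition on $U$. For each message, consider the output words that have positive probability under it and at which its transmission stops. Zero error makes these sets disjoint. In $\mathbb E e^{-\Xi}$ the channel likelihood cancels, and so does the probability $1/M$ of the message. Hence
$$\mathbb E[e^{-\Xi}\mid U]\le\sum_{n\ge1}\frac{q(n)}{\Lambda}\sum_{y^n}Q^n(y^n)e^{F(y^n)}\le1 .$$
The claim follows from $x^-\le e^{-x}$. ∎

## References

[1] Y. Polyanskiy, H. V. Poor and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[2] T.-Y. Chen, A. R. Williamson and R. D. Wesel, "Variable-length coding with feedback: Finite-length codewords and periodic decoding," arXiv:1301.7464, 2013.

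[3] T.-Y. Chen, A. R. Williamson, N. Seshadri and R. D. Wesel, "Feedback communication systems with limitations on incremental redundancy," arXiv:1309.0707, 2013.

[4] S. H. Kim, D. K. Sung and T. Le-Ngoc, "Variable-length feedback codes under a strict delay constraint," arXiv:1502.06654, 2015.

[5] R. C. Yavas, V. Kostina and M. Effros, "Variable-length sparse feedback codes for point-to-point, multiple access, and random access channels," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[6] R. C. Yavas, "A tight second-order converse bound for variable-length feedback codes," arXiv:2609.11368, 2026.

[7] A. B. Wagner, N. V. Shende and Y. Altuğ, "A new method for employing feedback to improve coding performance," arXiv:1908.11428, 2019.

[8] A. Mahmood and A. B. Wagner, "Channel coding with mean and variance cost constraints," arXiv:2401.16417, 2024.

[9] Y. Polyanskiy, *Channel Coding: Non-Asymptotic Fundamental Limits*, Ph.D. thesis, Princeton University, 2010.

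[10] Y. Song, "A note on $G$-normal distributions," arXiv:1410.8225, 2014.
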